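# Best monotone approximations of Lévy paths without upward jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a Lévy process with no upward jumps and nonnegative mean. Let $G$ be its $L_r$-best nondecreasing approximation, $1\le r<\infty$, with respect to an exponential distribution or, if the mean is positive, to Lebesgue measure. Starting where $G$ becomes positive, we shift the path of $H$ cyclically inside each flat stretch of $G$ so that it begins at its highest point. We prove that the result is a copy of $H$ whose running maximum is $G$. Hence the law of this part of $G$ depends neither on $r$ nor on the chosen measure. When the mean is positive we deduce the almost sure limit of the $L_r$-DIP of $H$ over long intervals. It has a closed form for $r=2$ and, for Brownian motion with drift, also for $r=1$.

*Keywords:* Monotone functions; $L_r$-DIP; $L_r$-best monotone approximation; Lévy process; Running maximum; Vervaat transformation

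## 1. Introduction

How far a function is from being monotone depends on the norm in which errors are measured and on the weight given to each part of its domain. Cuesta-Albertos, Domínguez-Menchero and Matrán [6] made both choices explicit in the $L_r$-DIP,
$$D_r(P,H)=\inf\{\|H-g\|_{L_r(P)}: g\text{ nondecreasing}\},$$
and proved the consistency of its sample version. Their examples are the profit functions $f_a(x)=x-a[x]$, in which a steady income is interrupted by lump costs. Their simulations show that the same function can look increasing or decreasing according to the parent distribution $P$.

In this paper the costs fall at random places. The profit becomes $x-aN(x)$, with $N$ a Poisson process, or more generally a Lévy process $H$ without upward jumps. We ask how the *law* of its best monotone approximation $G$ depends on $r$ and on $P$. For finite $r$ and exponential or uniform weights, the answer is that after an initial segment it does not depend on them at all. Moreover, the residual $H-G$ on a flat stretch of $G$ is, in law, a cyclic shift of an excursion of $H$ below its maximum.

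The closest earlier result belongs to the theory of the Burgers equation. For $r=2$ and Lebesgue measure, the inverse of $G$ is an inverse Lagrangian function. Following work of Carraro and Duchon [5], Bertoin [3] proved that its increments are distributed as those of the first passage process of $H$; see [13] for later developments. His argument splits the path at a minimum and cancels a Laplace transform. We adapt it to other losses and weights in Section 3.1. It gives the lengths of the flat stretches, but not the path inside them, which is what the DIP measures. To our knowledge, our description of that path is new even for Brownian motion and $r=2$.

Cyclic shifts have a long history in related problems. Vervaat [17] used them to turn a Brownian bridge into an excursion. Donderwinkel and Kolesnik [7] used them to count lattice bridges with nonnegative partial areas. Distribution-free descriptions of least squares isotonic regression are known when the data themselves are exchangeable [16], or are the increments of a Lévy process [14]; here the data are the Lévy path. Marckert and Varin [12] found an invariance of a similar kind for rules that disperse masses on a circle.

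Section 2 constructs $G$. In Section 3 we prove the main result, Theorem 3.2.2. In Section 4 we apply it to the $L_r$-DIP (Theorem 4.1 and Corollaries 4.2 and 4.3). The Appendix contains the tool that replaces the cancellation of Laplace transforms: an identity $Z\cdot W=S\cdot Z'$ between concatenations of independent random paths, with $Z'$ distributed as $Z$ and ending at height zero, forces $W$ and $S$ to have the same law up to cyclic shifts.

**Remark.** "Monotone" always means nondecreasing. We do not treat $r=\infty$, nor parent distributions other than those mentioned.

## 2. Monotone approximation of a random profit function

Throughout, $H=(H(x))_{x\ge0}$ is a Lévy process with right-continuous paths and no upward jumps, not identically zero, with $H(0-)=H(0)=0$. The parent measure is $P_\theta(dx)=e^{-\theta x}dx$ on $[0,\infty)$. We assume
$$m=EH(1)\ge0,\qquad \theta\ge0,\qquad m+\theta>0 .$$
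Two examples to keep in mind are $H(x)=x-aN(x)$, with $N$ a unit Poisson process and $0<a<1$, and $H(x)=B(x)+mx$, with $B$ a standard Brownian motion.

Errors are measured by a convex function $\rho$ of at most polynomial growth, with $\rho(0)=0<\rho(y)$ for $y\neq0$. The choice $\rho(y)=|y|^r$ gives $L_r$-approximation, and quantile losses are also allowed. The left derivative $\varphi$ of $\rho$ is nondecreasing and left-continuous. It is positive on $(0,\infty)$, negative on $(-\infty,0)$, and $\varphi(0)\le0$.

Put $\psi(\alpha)=\log Ee^{\alpha H(1)}$ for $\alpha\ge0$, and let $\Phi$ be the inverse of $\psi$. Write
$$U(x)=\sup_{y\le x}H(y),\qquad T(t)=\inf\{x:H(x)>t\},\quad t\ge0 .$$
Recall [2, Chapter VII] that $T$ is a finite subordinator with $Ee^{-\lambda T(t)}=e^{-t\Phi(\lambda)}$, and that $H(T(t)-)=H(T(t))=t$.

As usual in isotonic regression [1, 9], the approximation is built one level at a time. For $t\in\mathbb R$ let
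$$F_t(x)=\int_0^x\varphi(H(y)-t)\,e^{-\theta y}\,dy,\qquad x\ge0 .$$

**Lemma 2.1.** *Almost surely, the following hold at all levels.*

(i) *The minimizers of $F_t$ form a nonempty compact set. Its largest element $A(t)$ is nondecreasing and right-continuous in $t$, and vanishes for sufficiently negative $t$. Also $A(t)\ge T(t)$ for $t\ge0$.*

(ii) *If $s\ge0$ or $A(s)>0$, then $H(A(s)-)=H(A(s))=s$, and for $t>s$ every minimizer of $F_t$ is larger than $A(s)$.*

**Proof.** If $m>0$, then $H(x)\to\infty$ and $F_t$ is eventually strictly increasing. If $m=0$, then $\theta>0$ and $H(x)=o(x)$, so $F_t(\infty)$ is finite. In this case, by the strong Markov property, $F_t(\infty)>F_t(T(u))$ with probability
$$\Pr\Big\{\int_0^\infty\varphi(u-t+H(y))e^{-\theta y}dy>0\Big\},$$
which tends to one as $u\to\infty$. Thus a.s. $\inf F_t<F_t(\infty)$ for all integers $t$. The same follows for all real $t$, because $F_t(\infty)-F_t(x)$ is nonincreasing in $t$. In both cases the minimizers form a nonempty compact set.

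For $s\le t$ the function $F_t-F_s$ is nonincreasing, whence
$$F_t(A(s))\le F_t(x)\qquad\text{for } x\le A(s),\ s\le t. \tag{1}$$
So $A$ is nondecreasing. If $t_j\downarrow t$, then $F_{t_j}\to F_t$ locally uniformly. Hence $\lim A(t_j)$ minimizes $F_t$ and must equal $A(t)$. For $t\ge0$, $F_t$ is nonincreasing on $[0,T(t)]$, so $A(t)\ge T(t)$.

Choose $K\ge1$ with $\int_K^\infty\varphi(H)^-dP_\theta<\varphi(1)P_\theta[0,1]$. If $t\le\inf_{[0,K]}H-1$, then $F_t(x)>0$ for all $x>0$, and $A(t)=0$. This proves (i).

Let $x=A(s)$. Since $F_s>F_s(x)$ to the right of $x$, we have $H(x)\ge s$. If $x>0$, minimality gives $H(x-)\le s$, and this is trivial if $x=0$ and $s\ge0$. As there are no upward jumps, $H(x-)=H(x)=s$. Therefore, for $t>s$, $F_t$ decreases strictly just after $x$. Together with (1), this proves (ii). □

We define
$$G(x)=\inf\{t:A(t)>x\},\qquad \xi=A(0).$$
By the lemma, $G$ is real-valued, monotone and continuous, $G(\xi)=0$, and $G>0$ after $\xi$. The lemma also shows that $F_t$ has a unique minimizer for all but countably many $t$.

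Each $t>0$ with $A(t-)<A(t)$ gives a *flat stretch* $[A(t-),A(t))$, on which $G=t$. Every other point of $[\xi,\infty)$ has the form $A(t)$, and there $H=G$.

**Proposition 2.2.** (i) *If $\theta>0$, then $G$ is the a.e. unique monotone function minimizing $\int\rho(H-g)\,dP_\theta$.*

(ii) *If $\theta=0$, then for every $u\ge0$, $G$ minimizes $\int_0^{A(u)}\rho(H-g)\,dx$ among monotone functions. On each flat stretch, the value of $G$ is a best constant approximation to $H$.*

**Proof.** For real $h$ and $g$, the number $\rho(h-g)$ is the integral of $|\varphi(h-t)|$ over the levels $t$ between $g$ and $h$. Let $g$ be monotone and let $b_t\in[0,\infty]$ be the left endpoint of $\{g>t\}$. By Tonelli's theorem,
$$\int\rho(H-g)\,dP_\theta=\int_{\mathbb R}\Big[F_t(b_t)+\int\varphi(H-t)^-dP_\theta\Big]dt .$$
For $g=G$ we have $b_t=A(t)$. This minimizes the bracket, and does so uniquely for a.e. $t$. If $\theta>0$ the minimum is finite, as $g=0$ shows, and (i) follows.

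The same formula holds on $[0,A(u)]$, where $F_t$ is minimized at $\min\{A(t),A(u)\}$ by (1). This gives the first part of (ii).

Finally, let $I$ be the flat stretch at level $t$. By (1), $\int_I\varphi(H-c)\le0$ for $c>t$. For $c<s<t$ we have
$$\int_{A(s)}^{A(t)}\varphi(H-c)\ge F_s(A(t))-F_s(A(s))\ge0,$$
and letting $s\uparrow t$ gives $\int_I\varphi(H-c)\ge0$. Hence $c\mapsto\int_I\rho(H-c)$ is smallest at $c=t$. □

In particular, for $\theta>0$ and $\rho(y)=|y|^r$, $G$ is the $L_r$-best monotone approximation of [6] for an exponential parent distribution. It is unique even when $r=1$.

## 3. The law of the best monotone approximation

A *path* is a right-continuous function $w$ with left limits on an interval $[0,\zeta)$, where $\zeta=\zeta(w)<\infty$, such that $\Delta(w)=w(\zeta-)$ exists and is finite. We put $w(0-)=0$, so a path may begin with a jump. The empty path has $\zeta=\Delta=0$. The concatenation $w\cdot w'$ follows $w$ and then $\Delta(w)+w'$.

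Extend a nonempty path by $w(x+\zeta)=w(x)+\Delta(w)$. Its *rotations* are
$$R_uw(x)=w(u+x)-w(u-),\qquad 0\le x<\zeta,\quad 0\le u<\zeta .$$
A *loop* is a nonempty path with $\Delta=0$.

The *residual* on the flat stretch at level $t$ is
$$e_t(x)=H(A(t-)+x)-t,\qquad 0\le x<A(t)-A(t-).$$
It is a loop, because Lemma 2.1(ii) shows that $H$ has left limit $t$ at both ends of the stretch.

The same formula with $T$ in place of $A$ defines the excursions of $H$ below its maximum. They form a Poisson point process indexed by $t$ [2], whose characteristic measure we denote by $n$. This measure involves neither $\rho$ nor $\theta$.

### 3.1. The lengths of the flat stretches

The arguments of this subsection follow Bertoin [3]. Let $Z$ be the restriction of $H$ to $[0,\xi)$, and let $H'=H(\xi+\cdot)$. Note that $\Delta(Z)=0$.

**Lemma 3.1.1.** *$Z$ and $H'$ are independent.*

**Proof.** Consider the set
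$$M=\{x\ge0: H(x)=0,\ F_0(x)=\min\nolimits_{[0,x]}F_0\}.$$
It contains $0$, it is closed under decreasing limits, and its largest element is $\xi$. If $\sigma\in M$, then $(M-\sigma)\cap[0,\infty)$ is the corresponding set for $H(\sigma+\cdot)$. Indeed, translation by $\sigma$ only multiplies the weight $e^{-\theta y}$ by a constant.

Fix $\varepsilon>0$ and define stopping times by $\sigma_0=0$ and $\sigma_{j+1}=\inf (M\cap[\sigma_j+\varepsilon,\infty))$. Let $\sigma_*$ be the last finite one, so that $\xi-\varepsilon<\sigma_*\le\xi$. A finite $\sigma_j$ is the last one exactly when the value of $\xi$ for $H(\sigma_j+\cdot)$ is smaller than $\varepsilon$. By the strong Markov property, for nonnegative functionals $f$ and $g$,
$$E\big[f(H|_{[0,\sigma_*)})\,g(H(\sigma_*+\cdot))\big]=\Big(\sum_jE\big[f(H|_{[0,\sigma_j)});\sigma_j<\infty\big]\Big)\,E[g(H);\xi<\varepsilon].$$
So $(\sigma_*,H1_{[0,\sigma_*)})$ and $H(\sigma_*+\cdot)$ are independent. As $\varepsilon\downarrow0$ they converge a.s. to $(\xi,H1_{[0,\xi)})$ and $H'$, with the functions converging locally in $L_1$. Independence is preserved in the limit. □

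For $t\ge0$, let $W_t$ be the restriction of $H'$ to $[0,A(t)-\xi)$, and let $S_t$ be the restriction of $H$ to $[0,T(t))$.

**Proposition 3.1.2.** (i) *For each $t\ge0$,*
$$Z\cdot W_t=S_t\cdot Z^t, \tag{2}$$
*where $Z$ is independent of $W_t$, and $Z^t$ is independent of $S_t$ and distributed as $Z$.*

(ii) *The process $H(A(t)+\cdot)-t$ is distributed as $H'$ and is independent of $H|_{[0,A(t))}$.*

(iii) *$A-\xi$, on $[0,\infty)$, is a subordinator distributed as $T$, and $(e_t)_{t>0}$ is a Poisson point process.*

**Proof.** The process $H^t=H(T(t)+\cdot)-t$ is a copy of $H$ independent of $S_t$. We mark the objects built from it with the superscript $t$. Since $F_t$ is nonincreasing on $[0,T(t)]$, we have $A(t)=T(t)+\xi^t$. Both sides of (2) are therefore the restriction of $H$ to $[0,A(t))$.

For every $s\ge0$, $A(s)-\xi$ is the largest minimizer of the function $F_s$ built from $H'$. Thus $W_t$ is a function of $H'$, and Lemma 3.1.1 gives (i). The process in (ii) is $(H^t)'$, so (ii) follows from the same lemma applied to $H^t$.

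The values $A(s)$ and the residuals $e_s$, for $s\le t$, are determined by $H|_{[0,A(t))}$. The later increments of $A$ and the later residuals are obtained from $(H^t)'$ exactly as all of them are obtained from $H'$. Hence $A-\xi$ is a subordinator, and the point process $(e_t)$ has stationary independent increments. On a bounded set of levels it has finitely many points with $\zeta>\varepsilon$, so it is Poisson by Itô's characterization [8].

Finally, comparing lengths in (2) gives
$$Ee^{-\lambda\xi}\,Ee^{-\lambda(A(t)-\xi)}=Ee^{-\lambda T(t)}\,Ee^{-\lambda\xi}.$$
So $A-\xi$ and $T$ have the same law. □

We denote the characteristic measure of $(e_t)$ by $\nu$. It depends on $\rho$ and $\theta$.

### 3.2. The path inside a flat stretch

Paths do not commute under concatenation, so $Z$ cannot simply be cancelled in (2). It can be cancelled under a trace. For $k\ge2$, $\lambda_1,\dots,\lambda_k>0$ and $\beta_1,\dots,\beta_k\in\mathbb R$, with indices read modulo $k$, define
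$$\Gamma(w)=\sum_{j=1}^k\ \int\limits_{0<x_1<\dots<x_k<\zeta}\ \prod_{p=0}^k e^{-\lambda_{j+p}(x_{p+1}-x_p)+i\beta_{j+p}(w(x_{p+1}-)-w(x_p-))}\,dx, \tag{3}$$
where $x_0=0$ and $x_{k+1}=\zeta$. For a constant $C$ depending on $k$ and the $\lambda_j$,
$$|\Gamma(w)|\le C\min(\zeta,1)^2. \tag{4}$$

**Lemma 3.2.1.** *$\nu(\Gamma)=n(\Gamma)$ for every functional of the form* (3).

**Proof.** By (2) and Lemma A.1 in the Appendix, $E\Gamma(W_t)=E\Gamma(S_t)$ for all $t$. It is thus enough to prove that, as the integer $q$ tends to infinity,
$$qE\Gamma(W_{1/q})\to\nu(\Gamma),\qquad qE\Gamma(S_{1/q})\to n(\Gamma).$$
We prove the first limit. The second has the same proof, with $T$ in place of $A$.

For $1\le j\le q$, let $w_{q,j}$ be the path of $H$ from $A((j-1)/q)$ to $A(j/q)$, translated to start at the origin. By Proposition 3.1.2(ii) these paths are independent copies of $W_{1/q}$. We claim that
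$$\sum_{j=1}^q\Gamma(w_{q,j})\to\sum_{0<t\le1}\Gamma(e_t)\qquad\text{a.s.} \tag{5}$$

Let $t$ be a jump of $A$, and choose $j=j(q)$ with $(j-1)/q<t\le j/q$. The ends of the time interval of $w_{q,j}$ converge to $A(t-)$ and $A(t)$, and the values of $H$ there converge to $t$. Dominated convergence in (3) gives $\Gamma(w_{q,j})\to\Gamma(e_t)$. We apply this to the finitely many jumps larger than $\varepsilon$.

For large $q$, all the remaining paths $w_{q,j}$ have length at most $2\varepsilon$. By (4), they and the remaining residuals contribute at most $3C\varepsilon(A(1)-\xi)$ in total. Letting $\varepsilon\downarrow0$ proves (5).

The summands on the left of (5) are independent and bounded by $C$. The sum of their absolute means is at most
$$2Cq\,E\big[1-e^{-\zeta(W_{1/q})}\big]\le2C\Phi(1).$$
So the left side is bounded in $L_2$, and we may take expectations. The mean of the right side is $\nu(\Gamma)$. □

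Suppose that a loop $w$ has exactly one point $u\in[0,\zeta)$ with $w(u-)=\sup w$. We then call $u$ its *highest point* and put $Vw=R_uw$. This is the transformation of Vervaat [17], with the maximum in place of the minimum. Both the existence of a highest point and the loop $Vw$ are unchanged when $w$ is rotated.

Define a process $H^*$ by
$$H^*(x)=\begin{cases}t+(Ve_t)(\xi+x-A(t-)),&\text{if }\xi+x\in[A(t-),A(t)),\ t>0,\\ G(\xi+x),&\text{otherwise.}\end{cases}$$
Thus, in each flat stretch, we cut the path of $H$ at its highest point and exchange the two pieces.

**Theorem 3.2.2** (Rotation theorem). *Let $H$, $\theta$ and $\rho$ be as in Section 2.*

(i) *$\nu(f)=n(f)$ for every nonnegative measurable functional $f$ invariant under rotations.*

(ii) *Almost surely every residual has a highest point. The process $H^*$ has the same law as $H$, it is independent of $Z$, and*
$$G(\xi+x)=\sup_{y\le x}H^*(y),\qquad x\ge0 .$$

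*In particular $G(\xi+\cdot)$ is distributed as $U$, whatever $\rho$ and $\theta$ may be.*

**Proof.** Both $\nu$ and $n$ integrate $\min(\zeta,1)$, since $A-\xi$ and $T$ are subordinators. So (i) follows from Lemma 3.2.1 and Lemma A.2.

Next, $w(u-)<0$ for $0<u<\zeta$, for $n$-a.e. $w$. Otherwise, with positive probability, the supremum of $H$ after some rational time $x$ would reach the level $U(x)$ strictly before exceeding it. The Markov property at $x$ excludes this, because $T(0)=0$ and $T$ has no fixed discontinuities. Hence, under $n$, the highest point is $0$ and $Vw=w$.

Apply (i) to the indicator of the loops with no highest point, and then to functionals of $Vw$. We find that $V$ is defined $\nu$-a.e. and carries $\nu$ to $n$. Therefore $(Ve_t)$ is a Poisson point process with characteristic measure $n$.

By Proposition 3.1.2(iii), $A-\xi$ and $T$ have the same drift coefficient $d$. So
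$$A(t)-\xi=d\,t+\sum_{s\le t}\zeta(Ve_s),$$
and the same formula expresses $T(t)$ through the excursions of $H$. Consequently $H^*$ and $G(\xi+\cdot)$ are built from $(Ve_t)$ by the very rule that builds $H$ and $U$ from the excursions. The two pairs have the same law, which gives the law of $H^*$ and the identity for its supremum. Finally, $H^*$ is a function of $H'$, so it is independent of $Z$. □

The absence of upward jumps cannot simply be dropped. For a difference of two Poisson processes, $U$ is integer-valued, while least squares approximation averages different integers.

For Brownian motion, even the delay $\xi$ is independent of $r$. The case $r=2$ of the next result is in [3].

**Proposition 3.2.3.** *Let $H(x)=B(x)+mx$ with $m>0$, let $\theta=0$, and let $\rho$ be even. Then $\xi$ has the gamma distribution with shape $1/4$ and rate $m^2/2$. Hence the law of $\max(G,0)$ does not depend on $\rho$.*

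**Proof.** The last zero $L\ge\xi$ of $H$ has the gamma distribution with shape $1/2$ and rate $m^2/2$. Given $L$, the path on $[0,L]$ is a Brownian bridge.

By the strong Markov property at $T(t)$, the probability that $F_t$ has a unique minimizer is the same for all $t\ge0$. By Section 2 it equals one. Replacing the bridge by $-H(L-\cdot)$ preserves its law and turns $F_0$ into $F_0(L-\cdot)-F_0(L)$. So $\xi$ and $L-\xi$ have the same law. They are independent by Lemma 3.1.1, whence $(Ee^{-\lambda\xi})^2=Ee^{-\lambda L}$. The last assertion follows from Theorem 3.2.2. □

## 4. The $L_r$-DIP over long intervals

In this section $m>0$, $\theta=0$ and $\rho(y)=|y|^r$, with $1\le r<\infty$. Let $Q_K$ be the uniform distribution on $[0,K]$. For a loop $w$ put
$$\omega_r(w)=\min_{c\in\mathbb R}\int_0^\zeta|w(x)-c|^r\,dx .$$
This functional is invariant under rotations, so Theorem 3.2.2 applies to it.

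**Theorem 4.1** (Limit of the $L_r$-DIP). *As $K\to\infty$,*
$$D_r(Q_K,H)^r\to\delta_r:=m\,n(\omega_r)\in[0,\infty]\qquad\text{a.s.}$$

**Proof.** The function $J(K)=K\,D_r(Q_K,H)^r$ is nondecreasing. By Proposition 2.2(ii),
$$J(A(u))=\int_0^\xi|H-G|^r\,dx+\sum_{0<t\le u}\omega_r(e_t).$$
By the strong law of large numbers, $J(A(u))/u\to\nu(\omega_r)$ and $A(u)/u\to ET(1)=1/m$. Theorem 3.2.2 gives $\nu(\omega_r)=n(\omega_r)$. The monotonicity of $J$ extends the limit from the points $A(u)$ to all $K$. □

Let $v=\psi''(0+)$ be the variance of $H(1)$. Let $\kappa=-\psi'''(0+)$, the third absolute moment of the Lévy measure. Either may be infinite.

**Corollary 4.2.** *For every Lévy process with no upward jumps and mean $m>0$,*
$$\delta_2=\frac1{12}\Big(\frac{v^2}{m^2}+\frac{\kappa}{m}\Big).$$

**Proof.** Fix $\lambda>0$ and write $\Phi=\Phi(\lambda)$. For $|\beta|<\Phi$ put
$$p(\beta)=\frac{\psi(\Phi+\beta)-\lambda}{\beta},\qquad p(0)=\psi'(\Phi).$$
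The Wiener–Hopf formula for $U-H$ at an exponential time [2, Chapter VII], decomposed over excursions, reads
$$d+n\Big(\int_0^\zeta e^{-\lambda x+(\Phi+\beta)w(x)}dx\Big)=\frac1{p(\beta)}. \tag{6}$$
For $h>0$ and $\beta\ne0$, the Markov property and Dynkin's formula give
$$E\Big[e^{-\lambda T(h)}\int_0^{T(h)}e^{\beta H(y)}dy\Big]=e^{-\Phi h}E\int_0^{T(h)}e^{-\lambda y+(\Phi+\beta)H(y)}dy=\frac{e^{-(\Phi-\beta)h}-e^{-\Phi h}}{\beta p(\beta)} .$$
Under $n$, the path after time $x$ evolves as $H$ run until $T(h)$, where $h=-w(x)$. Combining this with (6),
$$n\Big(e^{-\lambda\zeta}\iint_{0<x<y<\zeta}e^{\beta(w(y)-w(x))}dx\,dy\Big)=\frac{1/p(-\beta)-1/p(0)}{\beta p(\beta)} .$$
Both sides are finite near $\beta=0$, so we may differentiate twice there. With the derivatives of $\psi$ evaluated at $\Phi$, we obtain
$$n\Big(e^{-\lambda\zeta}\iint_{0<x<y<\zeta}(w(y)-w(x))^2dx\,dy\Big)=\frac{(\psi'')^3}{4(\psi')^5}-\frac{\psi''\psi'''}{3(\psi')^4}+\frac{\psi''''}{12(\psi')^3}.$$

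The double integral on the left is $\zeta\,\omega_2(w)$. Hence integrating the left side over $\lambda>0$ gives $n(\omega_2)$. Since $d\lambda=\psi'\,d\Phi$,
$$n(\omega_2)=-\frac1{12}\int_0^\infty\frac{d}{d\Phi}\Big[\frac{(\psi'')^2}{(\psi')^3}-\frac{\psi'''}{(\psi')^2}\Big]d\Phi .$$
At $0+$ the bracket equals $v^2/m^3+\kappa/m^2$. At infinity it vanishes: $\psi'\ge m$, $\psi'''\to0$, and either $\psi''\to0$ or $\psi''$ stays bounded while $\psi'\to\infty$. □

We can now return to the examples of [6]. For $f_a$ with $0<a<1$, the least squares approximation is flat on an interval of length $a$ centred at each positive integer. So $D_2(Q_K,f_a)^2\to a^3/12$. For $x-aN(x)$ we have $m=1-a$, $v=a^2$ and $\kappa=a^3$, which gives
$$\delta_2=\frac{a^3}{12(1-a)^2}.$$
Placing the costs at random thus multiplies the limiting $L_2$-DIP by exactly $1/(1-a)$. Table 1 compares these values with the simulations in [6].

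Table 1
The $L_2$-DIP of the profit functions

| | $a=0.5$ | $a=0.25$ | $a=0.1$ |
|---|---|---|---|
| $f_a$, simulated in [6] on $(0.8,12.3)$ | 0.099 | 0.033 | 0.007 |
| $f_a$, limit | 0.102 | 0.036 | 0.009 |
| $x-aN(x)$, limit | 0.204 | 0.048 | 0.010 |

In the Brownian case the problem reduces to approximating a bridge by a constant. Let $b$ be a standard Brownian bridge on $[0,1]$ and $Y$ a standard normal variable.

**Corollary 4.3.** *Let $H(x)=B(x)+mx$ with $m>0$. Given $G(\xi+\cdot)$, the errors $\int|H-G|^r$ on the flat stretches after $\xi$ are independent. On a stretch of length $\ell$ the error is distributed as $\ell^{1+r/2}\omega_r(b)$. Moreover,*
$$\delta_r=\frac{E|Y|^r\;E\omega_r(b)}{m^r},\qquad \delta_1=\Big(\frac12-\frac1\pi\Big)\frac1m,\qquad\delta_2=\frac1{12m^2}.$$

For $r=2$, the law of $\omega_2(b)$ is the limit law of Watson's statistic [18].

**Proof.** Here $n(\zeta\in d\ell)=(2\pi\ell^3)^{-1/2}e^{-m^2\ell/2}d\ell$, and given $\zeta=\ell$ the path $-w$ is a Brownian excursion of length $\ell$. By Vervaat's theorem [17], a bridge rotated to start at its minimum is such an excursion. Since $\omega_r$ is unchanged by rotation and by change of sign, Theorem 3.2.2 and scaling give the first two assertions. They also give
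$$\delta_r=m\,E\omega_r(b)\int_0^\infty\ell^{r/2}(2\pi\ell)^{-1/2}e^{-m^2\ell/2}d\ell=m^{-r}E|Y|^r\,E\omega_r(b).$$
The value of $\delta_2$ comes from Corollary 4.2. It remains to compute $E\omega_1(b)$.

Let $0=s_0,s_1,\dots,s_q$ be the partial sums of integrable exchangeable variables, and let $s_{(0)}\le\dots\le s_{(q)}$ be their ordered values. Wendel's identity, in its exchangeable form [4], states that $s_{(k)}$ is distributed as $\max_{j\le k}s_j+\min_{j\le q-k}(s_{k+j}-s_k)$. With Kac's formula for the mean of the maximum [10], this yields
$$Es_{(k)}=\sum_{j=1}^k\frac{Es_j^+}{j}-\sum_{j=1}^{q-k}\frac{Es_j^-}{j}.$$
Take $s_j=b(j/q)$ and let $k/q\to\alpha$. The order statistic converges to the $\alpha$-quantile $b_\alpha$ of the occupation measure of $b$, and it is dominated by $\sup|b|$. Since $Eb(x)^\pm=\sqrt{x(1-x)/2\pi}$, we get
$$Eb_\alpha=\frac1{\sqrt{2\pi}}\int_{1-\alpha}^\alpha\sqrt{\frac{1-x}{x}}\,dx,\qquad \frac{d}{d\alpha}Eb_\alpha=\frac1{\sqrt{2\pi\alpha(1-\alpha)}} .$$
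As $\omega_1(b)=\int_0^1|b_\alpha-b_{1/2}|\,d\alpha$,
$$E\omega_1(b)=\int_0^1\frac{\min(\alpha,1-\alpha)}{\sqrt{2\pi\alpha(1-\alpha)}}\,d\alpha=\frac{\pi/2-1}{\sqrt{2\pi}} .$$
Multiplying by $E|Y|/m=\sqrt{2/\pi}/m$ gives $\delta_1$. □

## Appendix

The two lemmas below involve no Markov property. The first is a probabilistic analogue of the fact that words satisfying $zw=sz$ are cyclic shifts of each other; compare Schützenberger's theorem [15] on factorizations of free monoids. The use of traces of multiplicative functionals to identify loops is familiar from the theory of Markov loop measures [11].

**Lemma A.1.** *Let $Z,W,S,Z'$ be random paths such that $Z$ is independent of $W$ and $S$ is independent of $Z'$. Suppose that $Z'$ is distributed as $Z$, that $\Delta(Z)=0$ a.s., and that $Z\cdot W$ and $S\cdot Z'$ have the same law. Then $E\Gamma(W)=E\Gamma(S)$ for every functional* (3).

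**Proof.** For a path $w$ and $0\le x\le y\le\zeta$, let $D(x,y)$ be the diagonal $k\times k$ matrix with entries
$$\exp\{-\lambda_j(y-x)+i\beta_j(w(y-)-w(x-))\}.$$
Let $\Pi$ be the permutation matrix with $\Pi_{j,j+1}=1$, indices modulo $k$. Define a matrix over the ring $\mathbb C[[z]]$ of formal power series by
$$\Lambda(w)=\sum_{p\ge0}z^p\int\limits_{0<x_1<\dots<x_p<\zeta}D(0,x_1)\,\Pi\,D(x_1,x_2)\,\Pi\cdots\Pi\,D(x_p,\zeta)\,dx,$$
where the term $p=0$ is $D(0,\zeta)$. The coefficient of $z^k$ in $\operatorname{tr}\Lambda(w)$ is $\Gamma(w)$.

We have $D(x,y)D(y,y')=D(x,y')$. Splitting each integral according to the number of points that fall in the first path therefore gives
$$\Lambda(w\cdot w')=\Lambda(w)\Lambda(w').$$
The entries of the coefficient of $z^p$ are bounded in modulus by $\zeta^pe^{-\zeta\min_j\lambda_j}/p!$, a bounded function of $\zeta$. So we may take expectations coefficient by coefficient, and independence yields
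$$E\Lambda(Z)\,E\Lambda(W)=E\Lambda(S)\,E\Lambda(Z).$$
Because $\Delta(Z)=0$, the constant term of $E\Lambda(Z)$ is diagonal with positive entries $Ee^{-\lambda_j\zeta(Z)}$. Hence $E\Lambda(Z)$ is invertible over $\mathbb C[[z]]$. The matrices $E\Lambda(W)$ and $E\Lambda(S)$ are then similar, so they have the same trace. Comparing the coefficients of $z^k$ finishes the proof. □

**Lemma A.2.** *Let $\nu_1$ and $\nu_2$ be measures on nonempty paths that integrate $\min(\zeta,1)$. If $\nu_1(\Gamma)=\nu_2(\Gamma)$ for every functional* (3), *then $\nu_1(f)=\nu_2(f)$ for every nonnegative measurable $f$ invariant under rotations.*

**Proof.** Define measures $\nu_1^\circ$ and $\nu_2^\circ$ by
$$\nu_l^\circ(f)=\nu_l\Big(\int_0^\zeta f(R_uw)\,du\Big).$$
They become finite after multiplication by $e^{-\zeta}$. For invariant $f$ we have $\nu_l(f)=\nu_l^\circ(f/\zeta)$, so it suffices to prove that $\nu_1^\circ=\nu_2^\circ$.

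In (3), the first and last factors carry the same index $j$. Join the ends of $[0,\zeta)$ to form a circle. Then (3) is an integral over all divisions of this circle into $k$ consecutive arcs labelled $1,\dots,k$, and $j$ is the label of the arc containing $0$. Parametrize a division by the initial point $u$ of the first arc and by the positions $y_1<\dots<y_{k-1}$ of the other division points relative to $u$. With $y_0=0$ and $y_k=\zeta$, this gives
$$\nu_l(\Gamma)=\int\nu_l^\circ(dw)\int\limits_{0<y_1<\dots<y_{k-1}<\zeta}\ \prod_{j=1}^ke^{-\lambda_j(y_j-y_{j-1})+i\beta_j(w(y_j-)-w(y_{j-1}-))}\,dy .$$

This is the Laplace–Fourier transform of the image of $\nu_l^\circ(dw)\,dy$ under the map that records the $k$ lengths and the $k$ increments. By uniqueness of such transforms, the images for $l=1$ and $l=2$ coincide.

Put $y_j=\zeta\alpha_j$. It follows that, for each bounded continuous $g$, the quantity
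$$\nu_l^\circ\big(e^{-\zeta}g(\zeta,w(\zeta\alpha_1),\dots,w(\zeta\alpha_{k-1}))\big)$$
is the same for $l=1$ and $l=2$, for Lebesgue-a.e. $0<\alpha_1<\dots<\alpha_{k-1}<1$. By right-continuity of the paths, it is the same for all such $\alpha_j$. Since $k$ is arbitrary, the two finite measures $e^{-\zeta}\nu_l^\circ$ have the same finite-dimensional distributions, and hence they are equal. □
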